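\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[capitalize]{cleveref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Least Overshoot Area of Small-Step Responses\\ of Nonlinear Systems under an Integral Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hybrid energy system, the storage element regains its charge after a load step if the area by which the response overshoots the step equals the area by which it falls short. Aalipour and Das enforce this constraint on stable nonlinear plants by integral and feedforward control. We determine how small the common area can be made. We consider small steps, smooth compensators with a stable linearized loop, and plants whose linearization is stable and has no zeros on the imaginary axis. The least area $\A$ per unit step then depends only on the right half-plane zeros $z_1,\dots,z_n$, and it is approached by adding a linear pre-filter to their compensator. Let $\tau=2\sum_j\re(1/z_j)$, which is the least integral squared error. For real zeros, $\A$ is the sum of the weights of a Gaussian quadrature formula, and $\tau/2\le\A\le\tau$ with both constants sharp. For arbitrary zeros of modulus at least one, $\A$ lies between $\tau$ and $\tau+\pi^{-1}\ln n$, up to factors $1\pm\epsilon$ and an additive constant depending only on $\epsilon$. The logarithm and its coefficient are sharp. In particular, there are such plants whose least squared error tends to zero while their least area grows like $\pi^{-1}\ln n$.
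\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

When a power source follows a change in demand, a storage element supplies the tracking error. Restoring its charge requires the error to have zero integral, so the area $A_a$ above the step must equal the area $A_b$ below it. Aalipour and Das \cite{AD} show that an integrator and a constant feedforward gain achieve $A_a=A_b$ for exponentially stable nonlinear plants, under a bound on the integral gain. Their results do not bound the common area. This area is the energy that the storage element delivers and takes back after each step, so it measures the cost of the constraint.

Limits on step responses are usually expressed through the right half-plane zeros $z_1,\dots,z_n$ of the plant. The least integral squared error for a unit step is
\begin{equation}\label{eq:tau}
\tau=2\sum_{j=1}^n\re\frac1{z_j},
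\end{equation}
as shown by Qiu and Davison \cite{QD}. Multivariable and nonlinear versions appear in \cite{CQT,SBKM}. The weighted integral that each zero imposes on the error is discussed in \cite{Mid}, and it gives $A_b\ge1/z$ for a real zero $z$. Trade-offs between undershoot and settling time for one or two real zeros are studied in \cite{LMB}. Least overshoot and related peak measures are treated by duality in \cite{WH}, and monotonic tracking in \cite{Tag}.

Minimizing an area is an $L^1$ interpolation problem. Dahleh and Pearson \cite{DP} solve such problems by duality, and find optimal solutions made of finitely many impulses. That method computes the optimum for a given plant, but it does not say how the optimum depends on the zeros. In discrete time and without the integral constraint, the same interpolation problem arises in resolvent estimates for matrices \cite{Nik,Zar}. The bound in \cite{Zar} is of order $n^{3/2}$ and does not involve $\tau$.

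In this paper, we study the least area $\A$ per unit step, in the limit of small steps. The linearized plant is assumed stable and free of zeros on the imaginary axis. Compensators are smooth, have a stable linearized loop, and have no preview of the step. We show that $\A$ depends only on the right half-plane zeros, and that the loop of \cite{AD} approaches it once the feedforward gain is replaced by a linear filter. For real zeros we find $\A$ exactly, and prove that $\tau/2\le\A\le\tau$ with sharp constants. For arbitrary zeros, with $\rho=\min_j|z_j|$, we prove for every $\epsilon>0$ that
\begin{equation}\label{eq:main}
(1-\epsilon)\,\tau-\frac{C_\epsilon}{\rho}\;\le\;\A\;\le\;(1+\epsilon)\Bigl(\tau+\frac{\ln n}{\pi\rho}\Bigr)+\frac{C_\epsilon}{\rho},
\end{equation}
where $C_\epsilon$ depends only on $\epsilon$. The coefficients of $\tau$ and of $\ln n$ cannot be improved. Thus $\A$ is asymptotic to $\tau$ when $\rho\tau$ is large compared with $1+\ln n$. On the other hand, no function of $\tau$ and $\rho$ alone bounds $\A$ from above. To our knowledge, these bounds are new.

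Several tools are borrowed. Gaussian quadrature for Chebyshev systems is classical \cite{KS}. Shifting a Blaschke product by a distance of order $1/n$, in order to pass from an $L^2$ to an $L^1$ estimate at a cost $\sqrt n$, adapts a device in \cite{Nik}. Random spectra were used for lower bounds in a related interpolation problem in \cite{GMP}, including Bourgain's argument there.

The paper proceeds as follows. In \cref{sec:problem}, the problem is defined and reduced to interpolation, and an example from \cite{AD} is revisited. Real zeros are treated in \cref{sec:real}. In \cref{sec:complex}, the analysis is extended to complex zeros and the example showing sharpness is constructed. Concluding remarks follow.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Definition and Reduction to Interpolation}\label{sec:problem}

Consider the single-input single-output plant
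\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $f$ and $h$ continuously differentiable, near an operating point $y=r_0$, $u=u_0=kr_0$. We make three assumptions throughout.
\begin{enumerate}
\item For $u$ near $u_0$ there is a continuous branch of equilibria $x_u$ with $h(x_u)=u/k$, where $k>0$.
\item The Jacobian $\partial f/\partial x$ at $(x_{u_0},u_0)$ is Hurwitz.
\item The transfer function $G$ of the linearization has no zeros on the imaginary axis.
\end{enumerate}
Then $G(0)=1/k$. Let $Z=\{z_1,\dots,z_n\}$ be the zeros of $G$ in $\re s>0$, listed with multiplicity. A \emph{zero set} will mean any finite multiset in $\re s>0$ that is symmetric under conjugation. Every zero set occurs, for instance with $G=\prod_j(1-s/z_j)/(1+s)^{n+1}$.

At $t=0$ the reference steps from $r_0$ to $r=r_0+\Delta$. With $e=r-y$ and $e^\pm=\max\{\pm e,0\}$, the areas are
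\[
A_b=\int_0^\infty e^+dt,\qquad A_a=\int_0^\infty e^-dt .
\]
A compensator is a finite-dimensional, continuously differentiable system $\dot w=f_c(w,r,y)$, $u=h_c(w,r,y)$. We call it \emph{admissible} if two conditions hold. First, for $r=r_0$ the closed loop has an equilibrium with $x=x_{u_0}$, $u=u_0$ and a Hurwitz Jacobian. Second, the response from this equilibrium to every sufficiently small step has $y\to r$ and $A_a=A_b$. Its \emph{specific area} is $\lim_{\Delta\to0}A_b/|\Delta|$. We are especially interested in the compensators
\begin{equation}\label{eq:comp}
u=Q(s)\,r+\lambda\int_0^te\,dt',
\end{equation}
where $Q$ is a stable proper rational filter with $Q(0)=k$, initially at rest for $r_0$. The compensator of \cite{AD} is the case $Q\equiv k$.

We now describe the interpolation problem. Let $e$ be a real integrable function, or a finite real measure, on $[0,\infty)$. Write $\|e\|_1$ for its total variation and $\hat e$ for its Laplace transform, and set
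\[
T_e(s)=1-s\,\hat e(s).
\]
We call $e$ \emph{feasible} if $T_e$ vanishes on $Z$ with multiplicities, and \emph{balanced} if $\int e=0$. Define
\begin{equation}\label{eq:A}
\A=\A(Z)=\inf\bigl\{\tfrac12\|e\|_1:\ e\in L^1\text{ feasible and balanced}\bigr\}.
\end{equation}
Let $\E_Z$ be the $n$-dimensional space of real functions $\sum_zp_z(t)\exp(-zt)$, where $p_z$ is a polynomial of degree less than the multiplicity of $z$ in $Z$. This space is closed under differentiation, and $e$ is feasible exactly when
\begin{equation}\label{eq:dual}
\int_0^\infty\phi\,e=\int_0^\infty\phi\,dt\qquad\text{for all }\phi\in\E_Z .
\end{equation}

\begin{lemma}\label{lem:approx}
Let $e$ be a feasible measure and let $M(e)=\max\{\int e^+,\int e^-\}$. For every integer $\nu\ge1$ and every $\epsilon>0$, there is a feasible and balanced $e'\in L^1$ such that $\hat e'$ is rational, $T_{e'}$ has relative degree at least $\nu$, and $\frac12\|e'\|_1\le M(e)+\epsilon$. In particular, $\A\le M(e)\le\|e\|_1$.
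\end{lemma}

\begin{proof}
Let $g_b(t)=b^{-1}\exp(-t/b)$. Dividing $T_e$ by $1+bs$ replaces $e$ by the feasible function
\begin{equation}\label{eq:smooth}
b\,g_b+g_b*e ,
\end{equation}
and raises $M(e)$ by at most $b$. So we may assume $e\in L^1$.

Polynomials times $\exp(-t)$ are dense in $L^1$. Feasibility consists of finitely many independent bounded linear conditions, so it can be restored after an approximation by a small correction from the same dense subspace. We may therefore assume that $\hat e$ is rational. Applying \cref{eq:smooth} $\nu$ more times, with small $b$, gives the relative degree.

Finally, put $c=\int e$ and multiply $T_e$ by $1+cs/(1+Ls)$. The new error has transform $\hat e-c\,T_e/(1+Ls)$, so it is balanced. Its norm is at most $\|e\|_1+|c|(1+2\|e\|_1/L)$, which tends to $2M(e)$ as $L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:reduce}
Under Assumptions 1--3, every admissible compensator has a specific area, and the infimum of these areas is $\A(Z)$. Let $\lambda>0$ be any gain for which the loop with $Q\equiv k$ has a Hurwitz Jacobian. Then every compensator \cref{eq:comp} with this gain is admissible, and the infimum over these compensators is also $\A(Z)$.
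\end{theorem}

All sufficiently small $\lambda>0$ qualify \cite{Mor}.

\begin{proof}
Take an admissible compensator. Its closed-loop equilibrium depends differentiably on $\Delta$ and attracts the initial state at a uniform exponential rate. Since $y\to r$, we have $|e(t)|\le C|\Delta|\exp(-ct)$ for some $C,c>0$. For each $t$, the ratio $e(t)/\Delta$ tends to the error $e_1(t)$ of the linearized loop under a unit step. By dominated convergence it does so in $L^1$. Hence $e_1$ is balanced and the specific area is $\frac12\|e_1\|_1$. The input $u_1$ of the linearized loop is bounded, so $T_{e_1}=sG\hat u_1$ vanishes on $Z$. The specific area is therefore at least $\A$.

Now consider \cref{eq:comp}. The filter lies outside the loop, so the closed-loop Jacobian is block triangular and Hurwitz. After a small step the state converges to the equilibrium at which $x=x_{kr}$, the filter output is $kr$, and the integrator is zero. Thus $y\to r$ and $A_a=A_b$, as in \cite[Lemma 1]{AD}. The linearized error is
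\begin{equation}\label{eq:linerr}
\hat e_1=\frac{1-GQ}{s+\lambda G}.
\end{equation}
Use \cref{lem:approx} to choose a nearly optimal $e'$, with $\nu$ the relative degree of $G$, and set $Q=T_{e'}/G-\lambda\hat e'$. This filter is proper and stable, $Q(0)=k$, and \cref{eq:linerr} gives $e_1=e'$.
\end{proof}

The restriction to small steps is unnecessary for the lower bound in one common situation. Suppose that $y$ is the output of a stable linear block with zero set $Z$, initially at equilibrium, and that the block is driven by a bounded signal produced by any nonlinear dynamics. Then $e/\Delta$ is feasible whenever it is integrable. So $A_a=A_b<\infty$ implies $A_b\ge\A|\Delta|$ for steps of every size.

We will also use the result of \cite{QD} in the following form. From now on $n\ge1$, unless stated otherwise, and $B(s)=\prod_j(z_j-s)/(\bar z_j+s)$.

\begin{lemma}\label{lem:QD}
Every feasible $e\in L^1\cap L^2$ has $\|e\|_2^2\ge\tau$. Every $\phi\in\E_Z$ has $(\int\phi)^2\le\tau\|\phi\|_2^2$.
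\end{lemma}

\begin{proof}
The function $e_*$ with transform $(1-B)/s$ is feasible and belongs to $\E_Z$. Its integral is $-B'(0)=\tau$. By \cref{eq:dual}, $\|e_*\|_2^2=\tau$, $\int e\,e_*=\tau$ and $\int\phi=\int\phi\,e_*$. Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Example}

The mass-spring-damper of \cite[Section 4.1]{AD} has $G=\omega_n^2/(s^2+cs+\omega_n^2)$ with $c=2\zeta\omega_n$. With $Q\equiv1$ the linearized loop is stable exactly for $0<\lambda<c$. For real $s>0$, \cref{eq:linerr} gives
\[
\int e_1^+\ \ge\ \hat e_1(s)=\frac{s(s+c)}{s^3+cs^2+\omega_n^2s+\lambda\omega_n^2}\ \ge\ \frac{s}{s^2+\omega_n^2}.
\]
Taking $s=\omega_n$, every stabilizing gain has specific area at least $1/(2\omega_n)$. Here $Z$ is empty and $e=0$ is feasible, so $\A=0$. The constant feedforward gain can therefore miss the optimum by more than any fixed factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
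\section{Least Area: Real Zeros}\label{sec:real}

In this section all $z_j$ are real. We use the following classical fact \cite[Part V]{PS}: a nonzero element of $\E_Z$ has at most $n-1$ real zeros, counted with multiplicity. Consequently, Hermite interpolation with $n$ conditions has a unique solution in $\E_Z$. The same fact holds when $0$ is allowed as an exponent.

\begin{theorem}\label{thm:real}
Let $Z$ consist of $n\ge1$ real zeros. There is exactly one formula
\begin{equation}\label{eq:quad}
\int_0^\infty\chi\,dt=\sum_jw_j\,\chi(t_j)\qquad\text{for all }\chi\in\E_Z
\end{equation}
with positive weights, $\lfloor n/2\rfloor$ positive nodes, and one further node at $0$ if $n$ is odd. Its weights satisfy
\[
\A=\sum_jw_j=\inf\{\|e\|_1:\ e\in L^1\text{ feasible}\},\qquad \frac\tau2\le\A\le\tau .
\]
Neither constant in the last inequality can be improved.
\end{theorem}

Since $A_a+A_b=2A_b$, the constraint exactly doubles the least integral absolute error of such a plant. The main step of the proof is to show that an extremal function, constrained only from above, is nonnegative.

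\begin{proof}
\emph{Step 1: the extremal function.} Maximize $\int\phi$ over all $\phi\in\E_Z$ with $\phi\le1$ on $[0,\infty)$. The competitors with $\int\phi\ge0$ form a bounded set. Otherwise a normalized limit would give a nonzero $\chi\le0$ with $\int\chi\ge0$. So a maximizer $\phi$ exists. The function $1-\phi$ has at most $n$ real zeros with multiplicity, so the contact set $\{t\ge0:\phi(t)=1\}$ is finite.

If $\chi\in\E_Z$ is negative on the contact set, then $\phi+\epsilon\chi\le1$ for small $\epsilon>0$, and hence $\int\chi\le0$. Subtracting a small multiple of $\exp(-z_1t)$ extends this to $\chi\le0$ on the contact set. Farkas' lemma now gives a formula \cref{eq:quad} with positive weights and with nodes in the contact set. Let $t_1<\dots<t_m$ be its positive nodes. Put $\iota=1$ if $0$ is a node, and $\iota=0$ otherwise.

Each positive node is at least a double zero of $1-\phi$, so $2m+\iota\le n$. Suppose that $2m+\iota<n$, and take $Z'\subset Z$ with $2m+\iota+1$ elements. Some nonzero $\chi\in\E_{Z'}$ vanishes at all nodes, and doubly at the positive ones. It has no further zeros, so it does not change sign on $(0,\infty)$. This contradicts \cref{eq:quad}. Hence $2m+\iota=n$, and the zeros of $1-\phi$ have exactly the multiplicities counted. In particular,
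\[
\phi''(t_j)<0\quad(1\le j\le m),\qquad \phi'(0)<0\quad\text{if }\iota=1 .
\]
The difference of two formulas of the stated type is supported on at most $n$ points and annihilates $\E_Z$. By interpolation it is zero, which proves uniqueness.

\emph{Step 2: $\phi\ge0$.} Fix $\xi\ge0$ and let $l$ be the number of positive nodes in $(0,\xi]$. Let $\chi_1\in\E_Z$ vanish at every node and satisfy
\[
\chi_1'(t_j)=0\quad(1\le j\le l),\qquad \chi_1'(t_j)=\phi''(t_j)\quad(j>l).
\]
Put $\chi_2=\phi'-\chi_1$. By \cref{eq:quad}, $\int\chi_1=0$.

We claim that $\chi_1\ge0$ on $[0,\xi]$. If $l=m$, then $\chi_1=0$. Otherwise $\chi_1$ crosses zero downward at each of $t_{l+1},\dots,t_m$, so it has another zero in each gap between them. This accounts for $\iota+2l+(m-l)+(m-l-1)=n-1$ zeros, and there are no more. Thus $\chi_1$ does not change sign on $(0,t_{l+1})$, and it is positive just to the left of $t_{l+1}$.

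We also claim that $\chi_2\le0$ on $[\xi,\infty)$. This function has double zeros at $t_{l+1},\dots,t_m$ and crosses zero downward at $t_1,\dots,t_l$. If $\iota=1$, then also $\chi_2(0)<0$. There are three cases.
\begin{itemize}
\item If $l=\iota=0$, then $\chi_2$ has $n$ zeros and vanishes identically.
\item If $l=0$ and $\iota=1$, the double zeros already number $n-1$, so $\chi_2\le0$ everywhere.
\item If $l\ge1$, there are $l-1+\iota$ further zeros in $(0,t_l)$. The total is $2(m-l)+l+(l-1+\iota)=n-1$. So $\chi_2$ does not change sign on $(t_l,\infty)$, and it is negative just to the right of $t_l$.
\end{itemize}
The two claims give
\[
\phi(\xi)=-\int_\xi^\infty(\chi_1+\chi_2)\,dt=\int_0^\xi\chi_1\,dt-\int_\xi^\infty\chi_2\,dt\ \ge\ 0 .
\]

\emph{Step 3: the value.} Put $W=\sum_jw_j$. Since $\phi=1$ at the nodes, $W=\int\phi$. Since $0\le\phi\le1$, every feasible $e$ has $\int e^+\ge\int\phi\,e=W$. Conversely, the measure with mass $w_j$ at each $t_j$ is feasible. \Cref{lem:approx} gives $\A\le W$, and \cref{eq:smooth} gives feasible functions of norm $W+b$. Both infima therefore equal $W$.

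By \cref{lem:QD} and $0\le\phi\le1$,
\[
W^2\le\tau\int\phi^2\le\tau\int\phi=\tau W,
\]
so $W\le\tau$. For the lower bound, let $X$ be a sum of independent exponential random variables with rates $z_1,\dots,z_n$. The function $t\mapsto\Pr(X>t)$ belongs to $\E_Z$, is at most $1$, and has integral $\sum_j1/z_j=\tau/2$. Hence $W\ge\tau/2$. Sharpness is shown in \cref{sec:realex}.
\end{proof}

\subsection{Example}\label{sec:realex}

For one zero $z$, the only node is $0$ and $\A=1/z=\tau/2$. For two zeros $z_1<z_2$, solving \cref{eq:quad} gives $\A=z_1^{-1}(z_2/z_1)^{z_1/(z_2-z_1)}$.

Next take $Z=\{1,2,\dots,2m\}$ and substitute $x=\exp(-t)$. Then $\E_Z$ consists of the polynomials of degree at most $2m$ that vanish at $x=0$, and $dt$ becomes $dx/x$. So \cref{eq:quad} is the Gauss--Legendre formula on $[0,1]$ applied to $\chi/x$. Let $L_m$ be the Legendre polynomial on $[0,1]$ with $L_m(0)=1$. The polynomial $1-L_m^2$ belongs to $\E_Z$ and equals $1$ at the nodes. Therefore
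\[
\A=\int_0^1\frac{1-L_m^2}{x}\,dx=\int_0^1\frac{1-L_m}{x}\,dx=2\sum_{j=1}^m\frac1j .
\]
The second equality holds because $L_m$ is orthogonal to $(1-L_m)/x$. The third follows by letting $s\to0$ in the classical formula $\int_0^1x^{s-1}L_m\,dx=s^{-1}\prod_{j\le m}(j-s)/(j+s)$. Since $\tau=2\sum_{j\le2m}1/j$, we have $\A/\tau\to1$ as $m\to\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Complex Zeros}\label{sec:complex}

In this section we prove \cref{eq:main} for arbitrary zero sets. Rescaling time multiplies $\A$, $\tau$ and $1/\rho$ by the same factor. It therefore suffices to treat zeros with $|z_j|\ge1$ and to prove the bounds with $\rho$ replaced by $1$. We write $\sigma_j=\re z_j$. The constants $C_\epsilon$ and $c_\epsilon$ are positive, depend only on $\epsilon$, and may change from line to line.

For a balanced $e\in L^1$ with $A=\int e^+$, put
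\begin{equation}\label{eq:V}
V(s)=\frac{T_e(s)}{1+s},\qquad a=1+4A .
\end{equation}
Then $V$ is the transform of $v=g_1-e+g_1*e$, and $\|v\|_1\le a$. In particular $|V|\le a$ on $\re s\ge0$. The next lemma says that if $V$ is as small near the origin as a delay of length $d$, then the area is almost $d$.

\begin{lemma}\label{lem:delay}
Let $0<\epsilon\le1/4$ and $\gamma=\epsilon^3/4$. Let $e\in L^1$ be balanced, and suppose that
\[
|V(\gamma+i\omega)|\le a\exp(-\gamma d)\qquad\text{for }|\omega|\le\epsilon .
\]
Then $A\ge(1-\epsilon)d-C_\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $d\ge1$ and $A\le d$. Let $X$ be a normal random variable with mean $R=(1-\epsilon)d$ and variance $\epsilon d$, and put $\phi(t)=\Pr(X>t)$. For $\re s>0$,
\[
\int_{-\infty}^\infty\phi(t)\exp(st)\,dt=\frac{\exp(Rs+\epsilon ds^2/2)}{s}.
\]
The function $1-e$ on $[0,\infty)$ has transform $(1+s)V/s$. Fourier inversion on the line $s=\gamma+i\omega$ gives
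\[
\int_0^\infty(1-e)\phi\,dt=\frac1{2\pi}\int_{-\infty}^\infty\frac{1+s}{s^2}\,V(s)\exp(Rs+\epsilon ds^2/2)\,d\omega .
\]
On this line $|1+s|/|s|^2\le2/\gamma^2$. The remaining factor has modulus at most $a\exp(-\epsilon\gamma d/2)$ for $|\omega|\le\epsilon$. For $|\omega|\ge\epsilon$, its modulus is at most
\[
a\exp(\gamma d-\epsilon d\omega^2/2)\le a\exp(-\epsilon d\omega^2/4).
\]
So the integral has modulus at most $C_\epsilon(1+4d)\exp(-c_\epsilon d)\le C_\epsilon$. Since $0\le\phi\le1$ and $\int_0^\infty\phi\ge R$, we obtain $A\ge\int_0^\infty e\phi\ge R-C_\epsilon$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every nonempty zero set and every $\epsilon>0$,
\[
\A\ge\max\Bigl\{\frac1{2\rho},\ (\sqrt2-1)\,\tau,\ (1-\epsilon)\,\tau-\frac{C_\epsilon}\rho\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $e$ be feasible and balanced, with $A=\int e^+$. The first bound follows from $1/|z_j|=|\hat e(z_j)|\le2A$.

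For the second, write the feasible function \cref{eq:smooth} as the difference of the nonnegative functions $bg_b+g_b*e^+$ and $g_b*e^-$. Since $\|g_b\|_2^2=1/(2b)$, \cref{lem:QD} gives
\[
\tau\le\frac{(b+A)^2+A^2}{2b}.
\]
With $b=\sqrt2A$, this reads $\tau\le(1+\sqrt2)A$.

For the third, the maximum principle gives $|V|\le a|B|$ in $\re s>0$. If $\re s=\gamma$, then
\[
\Bigl|\frac{z_j-s}{\bar z_j+s}\Bigr|^2=1-\frac{4\sigma_j\gamma}{|\bar z_j+s|^2},\qquad |\bar z_j+s|\le(1+|s|)|z_j| .
\]
Hence
\begin{equation}\label{eq:Bdecay}
|B(s)|\le\exp\Bigl(-\frac{\gamma\tau}{(1+|s|)^2}\Bigr).
\end{equation}
Apply \cref{lem:delay} with $d=\tau/(1+2\epsilon)^2$, and rename $\epsilon$.
\end{proof}

The coefficient of $\tau$ in the third bound cannot be raised, since $\A\le\tau$ for real zeros. We turn to the upper bound. The construction attenuates all frequencies $|\omega|\ge1$ by a factor $\sqrt n$. This costs a delay of about $(2/\pi)\ln\sqrt n$, and it suppresses the long oscillations caused by lightly damped zeros.

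\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ and every zero set with $n\ge1$ elements,
\[
\A\le(1+\epsilon)\Bigl(\tau+\frac{\ln n}{\pi\rho}\Bigr)+\frac{C_\epsilon}\rho .
\]
\end{theorem}

\begin{proof}
Let $0<\epsilon\le1/4$ and $|z_j|\ge1$. Put $d=\max\{\tau+\pi^{-1}\ln n,\ 43/\epsilon\}$ and $R=(1+4\epsilon)d$. By \cref{lem:approx}, it suffices to find a feasible $e$ with $\|e\|_1\le R+C_\epsilon$.

\emph{Step 1: the attenuating filter.} The function $H(s)=(2/\pi)\arctan s$ is analytic in $\re s>0$, and
\[
\re H(x+i\omega)=1-\frac1\pi\int_{-1}^1\frac{x\,d\theta}{x^2+(\omega-\theta)^2}.
\]
For fixed $x$, this is smallest at $\omega=0$. As $x\to0$, it tends to $1$ uniformly on $|\omega|\ge\kappa$, for any $\kappa>1$. Take $\kappa=(1+\epsilon)^{1/3}$ and $\omega_0=1/\kappa$, and define
\[
\psi(s)=\kappa\bigl[H(\kappa^2(s+\mu))-H(\kappa^2\mu)\bigr].
\]
This function is analytic in $\re s>-\mu$ and has bounded real part there. For a small $\mu>0$ depending only on $\epsilon$,
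\begin{equation}\label{eq:psi}
\begin{gathered}
\psi(0)=0,\qquad|\psi'(0)|\le2(1+\epsilon)/\pi,\qquad\re\psi(i\omega)\ge0\ \text{ for real }\omega,\\
\re\psi(s)\ge1\qquad\text{if }-\mu<\re s\le0\text{ and }|\im s|\ge\omega_0 .
\end{gathered}
\end{equation}

\emph{Step 2: the shifted Blaschke product.} For $0<\delta\le1/n$, let
\[
P(s)=\prod_{j=1}^n\frac{1-s/z_j}{1+s/(\bar z_j+2\delta)} .
\]
Then $P$ is real on the real axis, vanishes on $Z$, and has $P(0)=1$. On $\re s\ge-\delta$ we have $|z_j-s|\le|\bar z_j+2\delta+s|$, so $|P|\le(1+2\delta)^n\le\exp2<8$ there. For $|s|<1$,
\begin{equation}\label{eq:Pder}
\Bigl|\frac{P'}{P}\Bigr|=\Bigl|\sum_j\frac{2(\sigma_j+\delta)}{(z_j-s)(\bar z_j+2\delta+s)}\Bigr|\le\frac{\tau+2}{(1-|s|)^2}.
\end{equation}
The function $\ln|P(i\omega)|$ is even and vanishes at $0$. For $|\omega|\le1/2$, its second derivative has modulus at most
\[
\sum_j\bigl|(z_j-i\omega)^{-2}-(z_j+2\delta-i\omega)^{-2}\bigr|\le32n\delta\le32 .
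\]
Thus $\ln|P(i\omega)|\le16\omega^2$ for $|\omega|\le1/2$, and $\ln|P(i\omega)|\le2$ for all $\omega$. It follows that
\begin{equation}\label{eq:Paxis}
|P(i\omega)|\le(1+\omega^2)^{20}\qquad\text{for all real }\omega .
\end{equation}

\emph{Step 3: the response.} With $\ell=\frac12\ln n$ and $m=40+\lceil\epsilon d\rceil$, put
\[
T(s)=P(s)\exp(-\ell\psi(s))\,(1+s)^{-m}.
\]
By \cref{eq:psi,eq:Paxis},
\begin{equation}\label{eq:Taxis}
|T(i\omega)|\le\exp\bigl(-\ell\re\psi(i\omega)\bigr)(1+\omega^2)^{-\epsilon d/2}\le1 .
\end{equation}
For $|s|<1$ and $\re s>-\mu$, \cref{eq:Pder} gives
\[
\Bigl|\frac{T'}{T}\Bigr|\le\frac{\tau+2}{(1-|s|)^2}+\ell\,|\psi'(s)|+\frac{m}{1-|s|}.
\]
At $s=0$ the right side is at most $(1+2\epsilon)d+43\le(1+3\epsilon)d$. Each of $\tau+2$, $\ell$ and $m$ is at most $2d$. Hence there are constants $K>0$ and $0<\eta<\min\{\omega_0,\mu/2\}$, depending only on $\epsilon$, with the following properties. The rectangle $-\eta\le\re s\le0$, $|\im s|\le\omega_0$ lies in the open unit disc, and
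\[
|T'/T|\le Kd\quad\text{on this rectangle},\qquad|T'/T|\le R\quad\text{for }|s|\le2\eta .
\]
These constants do not depend on $\delta$. We now fix
\[
\gamma=\min\Bigl\{\eta,\ \frac{\omega_0^2}2,\ \frac{\epsilon\ln(1+\eta^2)}{2K}\Bigr\},\qquad\delta=\frac\gamma n .
\]

Integrate $T'/T$ horizontally from the imaginary axis, and use \cref{eq:Taxis}. For $0\le x\le\gamma$, this bounds $|T(-x+i\omega)|$ by $\exp(\gamma R)$ if $|\omega|\le\eta$, and by $\exp(-\ell\re\psi(i\omega))$ if $\eta\le|\omega|\le\omega_0$. In particular,
\begin{align}
|T(-\gamma+i\omega)|&\le\exp(\gamma R)&&\text{for }|\omega|\le\omega_0,\label{eq:b1}\\
|T(-x\pm i\omega_0)|&\le n^{-1/2}&&\text{for }0\le x\le\gamma .\label{eq:b2}
\end{align}
On the rays $s=-\delta+i\omega$, $|\omega|\ge\omega_0$, we have $|1+s|\ge1$, because $\delta\le\omega_0^2/2$. So \cref{eq:psi} gives
\begin{equation}\label{eq:b3}
|T(-\delta+i\omega)|\le8n^{-1/2}\qquad\text{for }|\omega|\ge\omega_0 .
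\end{equation}

The function $(1-T)/s$ is analytic on $\re s\ge-\delta$ and is $O(1/|s|)$ there. By the Paley--Wiener theorem, it is the transform of a real function $e$ with $e(t)\exp(\delta t)\in L^2$. This $e$ is integrable and feasible.

\emph{Step 4: the interval $[0,R]$.} Since $|T(i\omega)|\le1$, we have
\[
|1-T(i\omega)|^2\le2\re(1-T(i\omega))=2\omega\int_0^\infty e(t)\sin\omega t\,dt .
\]
Divide by $2\pi\omega^2$ and integrate over $\omega$. Plancherel's theorem and the Dirichlet integral give $\|e\|_2^2\le\int e=-T'(0)\le R$. Therefore $\int_0^R|e|\le\sqrt R\,\|e\|_2\le R$.

\emph{Step 5: the tail.} On the line $\re s=-\delta$, the function $1/s$ is the transform of a function supported on $t<0$. So for $t>0$,
\[
e(t)=-\frac1{2\pi i}\int_{\re s=-\delta}\frac{T(s)}s\exp(st)\,ds .
\]
Move the part $|\im s|\le\omega_0$ of this line to $\re s=-\gamma$. No singularity is crossed. The new contour has three kinds of pieces, and we bound the contribution of each to $\int_R^\infty|e|$.

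By \cref{eq:b1}, the vertical segment contributes at most
\[
\frac1{\pi\gamma}\int_R^\infty\exp(\gamma R-\gamma t)\,dt\le\frac1{\gamma^2}.
\]
By \cref{eq:b2}, the two horizontal segments contribute at most
\[
\frac1{\pi\omega_0\sqrt n}\int_\delta^\gamma\frac{dx}x=\frac{\ln n}{\pi\omega_0\sqrt n}\le\frac1{\omega_0}.
\]
The two rays give a function $\exp(-\delta t)\,g(t)$, where $\|g\|_2^2\le64/(\pi\omega_0n)$ by \cref{eq:b3} and Plancherel's theorem. Its $L^1$ norm on $(0,\infty)$ is at most
\[
\frac{\|g\|_2}{\sqrt{2\delta}}\le\frac8{\sqrt{2\pi\omega_0\gamma}}.
\]
All three bounds depend only on $\epsilon$. Hence $\|e\|_1\le R+C_\epsilon$, and renaming $\epsilon$ completes the proof.
\end{proof}

\subsection{Example: Lightly Damped Zeros}\label{sec:sharp}

We now show that \cref{thm:upper} is asymptotically attained, for the two terms $\tau$ and $\ln n$ simultaneously. The example has many lightly damped zeros at random frequencies. They add almost nothing to $\tau$. However, a response of moderate area that vanishes at all of them must be small across the whole frequency band.

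\begin{lemma}\label{lem:sample}
Let $\Omega>1$. There is a constant $C_\Omega$ with the following property. For every integer $p\ge2$, with $\sigma=p^{-2}$, there are $\omega_1,\dots,\omega_p\in[1,\Omega]$ such that every real $v\in L^1$ with $\hat v(\sigma+i\omega_j)=0$ for all $j$ satisfies
\[
\int_1^\Omega|\hat v(\sigma+i\theta)|\,d\theta\le C_\Omega\sqrt{\frac{\ln p}p}\;\|v\|_1 .
\]
\end{lemma}

\begin{proof}
We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $\omega_j$ be independent and identically distributed, and let $\varepsilon_j$ be independent random signs. For a countable, uniformly bounded class of real measurable functions $F$, symmetrization followed by the contraction principle gives
\[
\mathbb E\sup_F\Bigl|\frac1p\sum_j|F(\omega_j)|-\mathbb E|F(\omega_1)|\Bigr|\le4\,\mathbb E\sup_F\Bigl|\frac1p\sum_j\varepsilon_jF(\omega_j)\Bigr| .
\]
Take $\omega_j$ uniform on $[1,\Omega]$ and $F(\theta)=\re\hat v(\sigma+i\theta)$, where $v$ ranges over the unit ball of $L^1$. By separability, this class may be treated as countable. The supremum on the right is at most
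\[
\sup_{t\ge0}\ \exp(-\sigma t)\,|S(t)|,\qquad S(t)=\frac1p\sum_j\varepsilon_j\cos\omega_jt .
\]
The function $S$ is bounded by $1$ and has Lipschitz constant at most $\Omega$. The range $t\ge p^3$ contributes at most $\exp(-p)$. On $[0,p^3]$, use the grid of spacing $1/p$. By the maximal inequality for sums of random signs, the expected maximum of $|S|$ on this grid is at most $\sqrt{2\ln(2p^4+2)/p}$. So the expectation on the left is at most
\[
4\Bigl(\sqrt{2\ln(2p^4+2)/p}+\Omega/p+\exp(-p)\Bigr).
\]
The same bound holds for imaginary parts. Choose a realization for which the sum of the two suprema is at most its expectation. If $\hat v$ vanishes at all sample points, both empirical averages are zero, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\A_{\max}(n,\bar\tau)$ be the supremum of $\A(Z)$ over zero sets with at most $n$ elements, all of modulus at least one, and with $\tau\le\bar\tau$. Then, uniformly for $1\le\bar\tau\le2n$,
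\[
\frac{\A_{\max}(n,\bar\tau)}{\bar\tau+\pi^{-1}\ln n}\longrightarrow1\qquad\text{as }n\to\infty .
\]
Moreover, there are zero sets $Z_n$ with at most $n$ elements, all of modulus at least one, such that $\tau(Z_n)\to0$ and $\A(Z_n)/\ln n\to1/\pi$.
\end{theorem}

The restriction $\bar\tau\le2n$ is natural, since every such zero set has $\tau\le2n$.

\begin{proof}
The upper estimates follow from \cref{thm:upper}. For the lower ones, fix $0<\epsilon\le1/4$. Below, $n$ is large in terms of $\epsilon$ alone. Put
\[
p=\lfloor\epsilon n\rfloor,\qquad q=\bigl\lfloor(1-2\epsilon)(\bar\tau-1)/2\bigr\rfloor,\qquad\sigma=p^{-2},\qquad\Omega=1/\epsilon .
\]
Let $Z$ consist of the points $\sigma\pm i\omega_j$ from \cref{lem:sample}, together with $q$ copies of the point $1$. It has $2p+q\le n$ elements, and $\tau\le4/p+2q\le\bar\tau$.

Let $e$ be feasible and balanced, with $V$ and $a$ as in \cref{eq:V}. Put
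\[
B_1(s)=\Bigl(\frac{1-s}{1+s}\Bigr)^q,\qquad U=\frac V{aB_1}.
\]
Then $U$ is analytic in $\re s>0$, and $|U|\le1$ there. On the line $\re s=\sigma$ we have $|B_1|\ge((1-\sigma)/(1+\sigma))^q\ge1/2$, because $q\sigma\le n/p^2$ is small. Let $I=\{\theta:1\le|\theta|\le\Omega\}$. \Cref{lem:sample} and conjugate symmetry give
\begin{equation}\label{eq:small}
\int_I|U(\sigma+i\theta)|\,d\theta\le C_\epsilon\sqrt{\frac{\ln p}p}.
\end{equation}

Now let $\gamma=\epsilon^3/4$, which exceeds $\sigma$, and take $s=\gamma+i\omega$ with $|\omega|\le\epsilon$. The Poisson kernel of the half-plane $\re s>\sigma$ at this point is
\[
\Pi(\theta)=\frac{\gamma-\sigma}{\pi|s-\sigma-i\theta|^2}.
\]
On $I$, the distance $|s-\sigma-i\theta|$ lies between $(1-2\epsilon)|\theta|$ and $(1+2\epsilon)|\theta|$. Hence
\[
\beta:=\int_I\Pi\,d\theta\ge\frac{2(\gamma-\sigma)(1-\epsilon)}{\pi(1+2\epsilon)^2},\qquad\frac\Pi\beta\le C_\epsilon\quad\text{on }I .
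\]
The function $\ln|U|$ is subharmonic and nonpositive. The Poisson inequality, Jensen's inequality and \cref{eq:small} therefore give
\[
\ln|U(s)|\le\int_I\ln|U(\sigma+i\theta)|\,\Pi\,d\theta\le\beta\ln\Bigl(C_\epsilon\sqrt{\frac{\ln p}p}\Bigr)\le-\gamma\,\frac{1-2\epsilon}{(1+2\epsilon)^2}\,\frac{\ln n}\pi .
\]
The last step holds for large $n$, since $\sigma\to0$ and $\ln p/\ln n\to1$.

By \cref{eq:Bdecay}, $\ln|B_1(s)|\le-2q\gamma/(1+2\epsilon)^2$. Also $2q\ge(1-2\epsilon)\bar\tau-3$. So the hypothesis of \cref{lem:delay} holds with
\[
d=\frac{1-2\epsilon}{(1+2\epsilon)^2}\Bigl(\bar\tau+\frac{\ln n}\pi\Bigr)-3 ,
\]
and $\A(Z)\ge(1-\epsilon)d-C_\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the first assertion.

For the second, take $\bar\tau=1$. Then $q=0$ and $\tau\le4/p$, and it suffices to let $\epsilon$ tend to zero slowly enough with $n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
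\section{Conclusion}

This paper determines how far the transient produced by the compensator of \cite{AD} can be improved while the integral constraint is kept. For small steps and under Assumptions 1--3, the least area is fixed by the right half-plane zeros of the linearized plant. No admissible compensator does better, and the original loop approaches this value with a linear pre-filter. For real zeros, the least area is a sum of Gaussian weights and lies between one half of the least squared error and the least squared error itself. For complex zeros of modulus at least one, it can exceed the least squared error by about $\pi^{-1}\ln n$, and this is asymptotically the worst case.

The pre-filter uses the linearized model, although the equality of the two areas still depends only on the DC gain. Bounds on the input and large steps of general nonlinear plants are not treated. We also do not know whether the constant $\sqrt2-1$ in \cref{thm:lower} can be raised to $1/2$, its value for real zeros.

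\end{document}
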